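\documentclass{article}

\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathbb B}
\newcommand{\Ar}{\mathcal A}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Circumcentering Reflection Methods for Arbitrary Pairs of Subanalytic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dizon, Hogan and Lindstrom proved that the circumcentering reflection method (CRM) converges locally for a line and a suitable plane curve, when started on the line near an isolated intersection. We prove local convergence for any two closed subanalytic sets, in any finite dimension, from every starting point near any feasible point. Neither set has to be affine, convex or smooth, and the intersection may be tangential and nonisolated. All of the circumcenters exist, they satisfy the Fej\'er inequality of the convex theory up to a factor that tends to one, and they converge to a feasible point at a polynomial rate. For isolated intersections we find the optimal exponent. In the plane, every noncolinear step is a contraction, of order greater than one if the sets are not tangent. Examples show that the iterates may have infinite length, and that subanalyticity cannot be replaced by infinite differentiability.
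\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C26, 65K10, 47H10, 32B20

\section{Introduction}\label{s:intro}

The circumcentering reflection method (\emph{CRM}) is an iterative scheme for the \emph{feasibility problem}
\[
\text{find }\ x\in A\cap B,
\]
in which $A$ and $B$ are intersecting closed subsets of a Euclidean space $\HH$. Write $P_A$ for a nearest point map and $R_A:=2P_A-\Id$ for the reflection. The Douglas--Rachford method (\emph{DR}) moves from $x$ to the midpoint of $x$ and $R_BR_Ax$. CRM, due to Behling, Bello Cruz and Santos \cite{BBS18}, moves to the circumcenter of $x$, $R_Ax$ and $R_BR_Ax$. This point need not exist, and it can be very far away when the three points are nearly colinear.

For that reason, most of the theory requires $B$ to be affine and the starting point to lie in $B$. If $A$ is also convex, CRM converges globally \cite{BBS21}. It does so linearly under an error bound, and superlinearly for certain epigraphs \cite{ABBIS}. The sharp rate for two subspaces is studied in \cite{BC26b}. For two general convex sets CRM may diverge \cite{ACT,BBIS}. This led to a different algorithm, centralized CRM \cite{BBIS}, for which quadratic rates are now known \cite{BC26a}.

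The nonconvex theory was begun by Dizon, Hogan and Lindstrom \cite{DHL}, following work on DR for spheres and graphs \cite{BS,DT}. In their main theorem, $B$ is the horizontal axis in $\R^2$, the starting point lies in $B$, and $A$ is the graph of a function with an isolated root, whose first two derivatives have constant sign on each side of it. They obtain local convergence at a quadratic, superlinear or linear rate, depending on the slope at the root. Their extension to higher dimensions takes convergence as a hypothesis, and is applied to spheres and subspaces.

When $B$ is affine and $x\in B$, a CRM step is a subgradient step of Polyak's length for the distance to $A$, restricted to $B$. A theorem of Charisopoulos and Davis \cite[Theorem~2.1]{CD} then gives linear convergence under a linear error bound and a uniform semismoothness condition. The error bound excludes tangency at an isolated solution, and the reduction itself is unavailable once $B$ is curved or $x\notin B$.

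\subsubsection*{Goal}

We aim to remove the geometric hypotheses from the main theorem of \cite{DHL}. Theorem~\ref{thm:main} states that, \emph{for any closed subanalytic sets $A,B\subset\HH$, CRM is well defined and converges to a point of $A\cap B$ whenever it is started close enough to a feasible point.} The class includes all closed semialgebraic sets, and so the usual sparsity, rank and Fourier magnitude constraints. We know of no earlier result of this kind even for two convex semialgebraic sets.

Two limitations should be kept in mind. Our neighbourhood of convergence is not explicit. Also, the sign conditions of \cite{DHL} admit some plane curves that are not subanalytic, and we do not treat those.

\subsection{Outline}

Section~\ref{s:preliminaries} splits a CRM step into a reflection and two orthogonal Newton steps (Lemma~\ref{lem:split}), and states the results we borrow from subanalytic geometry. Sections~\ref{s:paths} and~\ref{s:field} develop two tools: an estimate for paths that run almost normally to a stratification (Proposition~\ref{prop:slow}), and a vector field that serves in place of the gradient of a Lyapunov function (Proposition~\ref{prop:field}). Section~\ref{s:main} combines them to prove Theorem~\ref{thm:main}. Section~\ref{s:rates} extends the fast rates of \cite{DHL} and shows what cannot be improved. Section~\ref{s:conclusion} lists some open questions.

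\section{Preliminaries}\label{s:preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\BB$ for the closed unit ball, $d_A$ for the distance to $A$, and $\mathbb P_Ax$ for the set of points of $A$ nearest to $x$. We put
\[
D(x):=d_A(x)+d_B(x),\qquad \ell(r):=\log(1/r),
\]
and read $r\ell(r)$ as $0$ when $r=0$.

\subsection{Circumcentering}\label{s:circ}

A \emph{CRM step} from $x\in\HH$ makes arbitrary choices
\[
p\in\mathbb P_Ax,\qquad y:=2p-x,\qquad q\in\mathbb P_By,
\]
and returns the point $x_+$ of the affine hull of $x$, $y$, $2q-y$ that is equidistant from all three. There is exactly one such point, unless the three are distinct and colinear, when there is none. We call the step \emph{noncolinear} if the three points do not lie on a line. Points of $A\cap B$ are fixed.

Set $a:=|y-p|$, $b:=|y-q|$, $\nu:=(y-p)/a$ and $\mu:=(y-q)/b$, with $\nu:=0$ if $a=0$ and $\mu:=0$ if $b=0$. The three points are then $y-2a\nu$, $y$ and $y-2b\mu$. Since $a=d_A(x)$ and $|b-d_B(x)|\le 2a$,
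\begin{equation}\label{e:ab}
a+b\le 3D(x)\qquad\text{and}\qquad D(x)\le 3a+b.
\end{equation}
Define two pairs by
\begin{equation}\label{e:pairs}
(g_1,v_1),\ (g_2,v_2):=
\begin{cases}
(a+b,\nu+\mu),\ (a-b,\nu-\mu)&\text{if }ab>0,\\
(a,\nu),\ (b,\mu)&\text{if }ab=0.
\end{cases}
\end{equation}
In either case $v_1\perp v_2$.

\begin{lemma}[Orthogonal splitting]\label{lem:split}
Suppose that $v_i\ne0$ whenever $g_i\neq0$. Let $h_i:=g_iv_i/|v_i|^2$ if $g_i\ne0$, and $h_i:=0$ otherwise. Then $x_+$ exists and, with $s:=|x_+-x|$,
\[
x_+=y-h_1-h_2,\qquad s^2=|h_1|^2+|h_2|^2,\qquad s\ge\max\{a,b\}\ge D(x)/4 .
\]
Moreover $x_+-p\perp\nu$ and $x_+-q\perp\mu$, and both differences have length at most $s$.
\end{lemma}
\begin{proof}
The vector $h:=h_1+h_2$ lies in the span of $\nu$ and $\mu$. By orthogonality $\ip h{v_i}=g_i$, and so $\ip h\nu=a$ and $\ip h\mu=b$. Hence $|2a\nu-h|=|h|=|2b\mu-h|$, which shows that $y-h$ is the circumcenter and $s=|h|$. The other claims follow from \eqref{e:ab}, $x_+-p=a\nu-h$ and $x_+-q=b\mu-h$.
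\end{proof}

If we think of $a$ and $b$ as functions of $y$ with gradients $\nu$ and $\mu$, then for $ab>0$ the vectors $-h_1$ and $-h_2$ are the Newton steps for the equations $a+b=0$ and $a-b=0$.

Suppose now that $B$ is a linear subspace, $x\in B\setminus A$, and $x_+$ exists. Then $P_B(x-p)\neq0$, since the three points would otherwise be distinct and colinear, and
\begin{equation}\label{e:affine}
x_+=x-\frac{|x-p|^2}{|P_B(x-p)|^2}\,P_B(x-p).
\end{equation}
Indeed, this point lies on the line through $x$ and $q$, hence in $B$, and on the bisector of $x$ and $y$. For convex $A$, the formula is in \cite{BBS21}.

\subsection{Subanalytic sets}

For definitions we refer to \cite{BM,DM}. Bounded subanalytic sets are definable in the o-minimal structure $\R_{\rm an}$. We use the standard consequences: stability under first-order definitions, definable choice, $C^1$ cell decomposition, and termwise differentiable Puiseux expansions for functions of one variable. We also need three deeper results.

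\begin{theorem}[Hironaka; see {\cite[Theorem 0.1 and Corollary 4.9]{BM}}]\label{thm:unif}
Every compact subanalytic set is the image of a compact real analytic manifold under an analytic map $\varphi$. Given finitely many polynomials $f_i$, one can choose $\varphi$ so that, in suitable coordinates $u$ centred at any point, each $f_i\circ\varphi$ is either zero or a monomial in $u$ times a nonvanishing analytic function.
\end{theorem}

\begin{theorem}[Kurdyka \cite{Kur}]\label{thm:kur}
Every bounded subanalytic set is a finite union of sets $Z_i$ such that, for some $C$, any $x,y\in Z_i$ are joined in $Z_i$ by an arc of length at most $C|x-y|$.
\end{theorem}

Let $\Omega:=\frac18\BB\subset\R^N$. A \emph{stratification} of $\Omega$ is a chain $\Omega=X^N\supset\dots\supset X^0$ of compact subanalytic sets in which $X^0$ is finite and each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. The \emph{strata} are the points of $X^0$ and the finitely many components of these manifolds. Let $T_x$ be the tangent space at $x$ to the stratum containing $x$. A vector field $\xi$ is \emph{stratified} if $\xi(x)\in T_x$ wherever it is defined; in particular it vanishes on $X^0$.

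\begin{theorem}[Parusi\'nski \cite{Par94}, {\cite[Proposition 1.5]{Par88}}; see also \cite{NV}]\label{thm:lip}
Given finitely many subanalytic subsets of $\Omega$, there is a stratification with $0\in X^0$ for which each of them is a union of strata, and which has the following property for some $C$. If $X^{j-1}\subset W\subset X^j$, then every $L$-Lipschitz stratified field on $W$ extends to a $CL$-Lipschitz stratified field on $\Omega$.
\end{theorem}

These are the \emph{Lipschitz stratifications} of Mostowski. We fix one for Sections~\ref{s:paths} and~\ref{s:field}. There, the constants $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on the stratification.

Let $d_j:=d_{X^j}$, let $\Pi_x$ be the orthogonal projector onto $T_x$, and let $\Pi_x^\perp:=\Id-\Pi_x$. For $x\in X^j\setminus X^{j-1}$ with $j\ge1$, put $\delta(x):=d_{j-1}(x)$ and fix a point $x'\in X^{j-1}$ with $|x-x'|=\delta(x)$. On $X^0$ put $\delta:=1/4$. Thus $\ell(\delta(x))>1$ for all $x$. Define
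\[
K(x):=\{\xi(x)\;|\;\xi\text{ is a $1$-Lipschitz stratified field on }\Omega\}.
\]
This is a compact, convex, symmetric subset of $T_x$, and
\begin{gather}
K(x)\subset K(y)+|x-y|\BB,\qquad \delta(x)(T_x\cap\BB)\subset CK(x),\label{e:K1}\\
\Pi_x\big(K(x)+\delta(x)\BB\big)\subset CK(x),\qquad \|\Pi_y^\perp\Pi_x\|\le C|x-y|/\delta(x).\label{e:K2}
\end{gather}
The first inclusion of \eqref{e:K1} is immediate. For the second, extend a field that is zero on $X^{j-1}$ and prescribed at $x$. Both parts of \eqref{e:K2} follow from \eqref{e:K1}.

\section{Paths that move slowly along strata}\label{s:paths}

Let $\gamma:[0,T]\to\Omega$ be continuous and piecewise affine, with nonzero velocity on each of its finitely many pieces. We call $\gamma$ \emph{slow} if, away from the breakpoints,
\[
|\ip{u}{\dot\gamma(t)}|\le1\qquad\text{for all }u\in K(\gamma(t)).
\]
Such a path may still cross the strata arbitrarily fast.

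We write $\int_\gamma F$ for the line integral of a continuous field $F$ on $\Omega$, and $[x,y]$ for an oriented segment. Let $\rot F\in[0,\infty]$ be the least constant such that
\[
\Big|\oint_{\partial\Delta}F\Big|\le(\rot F)(\diam\Delta)^2\qquad\text{for every triangle }\Delta\subset\Omega.
\]
An $L$-Lipschitz field has $\rot F\le3L$. For an interval $I=[t_1,t_2]\subset[0,T]$, of length $|I|$, define
\[
\Ar(I):=\sup_{\rot F\le1}\Big|\int_{\gamma|_I}F-\int_{[\gamma(t_1),\gamma(t_2)]}F\Big|.
\]
It measures the area between the path and its chord.

\begin{proposition}[Diameter and area of a slow path]\label{prop:slow}
Every slow path satisfies $(\diam\gamma(I))^2+\Ar(I)\le C|I|$ for all $I$.
\end{proposition}
\begin{proof}
We use induction on scales, with the weight
\[
e(x,r):=\sum_{j=0}^{N-1}\min\Big\{\frac{d_j(x)}r,\frac r{d_j(x)}\Big\},
\]
in which a term is zero if $d_j(x)=0$. Choose $r_0>0$ smaller than the length of every piece of $\gamma$ and than the reciprocal of its greatest speed. For $r\in\{r_0,2r_0,4r_0,\dots\}$ define functions on $[0,T]$ by
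\[
\psi_{r_0}:=3,\qquad \psi_{2r}(t):=\big(1+C_1e(\gamma(t),r)\big)\psi_r(t),
\]
where $C_1$ will depend only on the stratification. The sum of $e(x,r)$ over these $r$ is at most $4N$, so $\psi_r\le3\exp(4NC_1)$. It therefore suffices to prove, for each such $r$, that
\begin{equation}\label{e:H}
\diam\gamma(I)\le r\quad\implies\quad |I|+(\diam\gamma(I))^2+\Ar(I)\le\int_I\psi_r .
\end{equation}
For $r=r_0$, the path $\gamma|_I$ has at most two pieces. Thus $\Ar(I)\le(\diam\gamma(I))^2\le|I|$, and \eqref{e:H} holds.

Assume \eqref{e:H} for $r$. We claim that, for intervals $J$,
\begin{equation}\label{e:key}
\diam\gamma(J)=r\quad\implies\quad 8r^2\le C_1\int_Je(\gamma,r)\psi_r .
\end{equation}
Granting this, let $r<\diam\gamma(I)\le2r$. Cut $I$ into consecutive intervals $J_1,\dots,J_{k+1}$, with $k\ge1$, so that the first $k$ images have diameter exactly $r$ and the last has diameter at most $r$. The closed polygon formed by their chords and the chord of $I$ is the sum of the boundaries of $k$ triangles of diameter at most $2r$. Hence $\Ar(I)\le\sum_i\Ar(J_i)+4kr^2$, and
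\[
|I|+(\diam\gamma(I))^2+\Ar(I)\le\int_I\psi_r+8kr^2\le\int_I\psi_{2r}.
\]
This gives \eqref{e:H} for $2r$. To prove \eqref{e:key}, we take a small $\eta>0$, depending only on the stratification, and distinguish two cases.

\textbf{Case:} $\eta r\le d_j(\gamma(t))\le r/\eta$ for some $j$ and some $t\in J$.

Take an interval $J'\subset J$ that contains $t$ and has $\diam\gamma(J')=\eta r/2$. On $J'$ we have $e(\gamma,r)\ge\eta/2$, and \eqref{e:H} gives $\int_{J'}\psi_r\ge\eta^2r^2/4$. So \eqref{e:key} holds if $C_1\ge64/\eta^3$.

\textbf{Case:} there are no such $j$ and $t$.

By continuity, each $d_j\circ\gamma$ is less than $\eta r$ on all of $J$ or greater than $r/\eta$ on all of $J$. Let $j$ be the least index of the first kind; there is one because $d_N=0$. A connected set covered by $k$ sets of diameter at most $\rho$ has diameter at most $k\rho$. As $X^0$ is finite, this rules out $j=0$ when $\eta$ is small.

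Choose $z\in X^j$ within $\eta r$ of $\gamma(J)$. Then $z\notin X^{j-1}$, and $\delta:=\delta(z)\ge r/(2\eta)$. On $J$ we have $|\gamma-z|\le2r$ and $r\le d_{j-1}(\gamma)\le2\delta$, whence
\begin{equation}\label{e:elow}
e(\gamma,r)\ge r/(2\delta)\quad\text{on }J.
\end{equation}

We first bound the motion normal to $T_z$. Write $X^j=\bigcup_iZ_i$ as in Theorem~\ref{thm:kur}. Two points of $Z_i\cap(z+3r\BB)$ are joined in $X^j$ by an arc of length $O(r)$. For small $\eta$, this arc stays at distance at least $\delta/2$ from $X^{j-1}$, and so lies in one stratum. By \eqref{e:K2}, $\Pi_z^\perp$ maps its unit tangent vectors to vectors of length $O(\eta)$. Thus $\Pi_z^\perp(Z_i\cap(z+3r\BB))$ has diameter $O(\eta r)$. Every point of $\gamma(J)$ is within $\eta r$ of one of the sets $Z_i\cap(z+3r\BB)$. The connected set $\Pi_z^\perp\gamma(J)$ is therefore covered by a bounded number of sets of diameter $O(\eta r)$. For small $\eta$, its diameter is at most $r/2$.

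Now choose $J'=[t_1,t_2]\subset J$ so that $u:=\gamma(t_2)-\gamma(t_1)$ has length $r$. Then $|\Pi_zu|\ge\sqrt3\,r/2$. By \eqref{e:K1}, there is a $(C/\delta)$-Lipschitz stratified field $\xi$ with $\xi(z)=\Pi_zu/|\Pi_zu|$. On the chord of $J'$ we have $\xi=\xi(z)+O(\eta)$. For small $\eta$, slowness and \eqref{e:H} now give
\[
\frac r2\le\int_{[\gamma(t_1),\gamma(t_2)]}\xi\le\frac C\delta\big(|J'|+3\Ar(J')\big)\le\frac{3C}\delta\int_J\psi_r .
\]
Multiplying by $r$ and using \eqref{e:elow}, we obtain \eqref{e:key} for a suitable $C_1$.
\end{proof}

\section{A logarithmic vector field}\label{s:field}

For the stratification by coordinate hyperplanes, the field with components $u_i\ell(|u_i|)$ is a stratified gradient. At distance $r$ from a hyperplane, it points away with strength $r\ell(r)$. We now build an analogue for a general Lipschitz stratification, beginning with finite sets.

\begin{lemma}\label{lem:finite}
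There is $C_*$ such that every set $\Gamma\subset\Omega$ of at most $2N+2$ points carries a stratified field $w$ with
\begin{equation}\label{e:star}
\big|w(x)-w(y)-\ell(|x-y|)(x-y)\big|\le C_*|x-y|\qquad(x,y\in\Gamma,\ x\neq y).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma=\{x_1,\dots,x_k\}$, and let $Y\subset(\R^N)^k$ be the product of the strata containing these points. Only finitely many $Y$ occur, so we may fix one. By Theorem~\ref{thm:unif}, $\overline Y$ is the image of a compact manifold under an analytic map $\varphi=(\varphi_1,\dots,\varphi_k)$ for which all coordinates of the differences $\varphi_i-\varphi_l$, and the functions $|\varphi_i-\varphi_l|^2$, are locally zero or monomials times units.

In such a chart, a nonzero $|\varphi_i-\varphi_l|^2$ has an even exponent $2\alpha$. Each coordinate of $\varphi_i-\varphi_l$ is $O(|u^\alpha|)$, so its monomial is divisible by $u^\alpha$. Hence
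\[
\varphi_i-\varphi_l=u^\alpha G(u),
\]
where $G$ is an analytic vector function without zeros. Finitely many compact coordinate cubes cover the manifold, and on each of them $|G|$, $1/|G|$ and the derivative of $G$ are bounded.

Take $u$ in one of these cubes with $\varphi(u)=(x_1,\dots,x_k)$. Let $\zeta$ be the vector with components $u_j\ell(|u_j|)$, so that $\zeta=O(1)$, and put $w(x_i):=d\varphi_i(u)\zeta$. The submanifold $Y$ is open in $\overline Y$, so $\varphi$ maps a neighbourhood of $u$ into $Y$. Thus $w(x_i)\in T_{x_i}$. For $i\ne l$ we have $u^\alpha\neq0$, and the derivative of $u^\alpha$ in the direction $\zeta$ is $u^\alpha\ell(|u^\alpha|)$. Consequently
\[
w(x_i)-w(x_l)=\ell(|u^\alpha|)(x_i-x_l)+u^\alpha\,dG(u)\zeta .
\]
Since $|u^\alpha|$ is comparable to $|x_i-x_l|$, this proves \eqref{e:star}.
\end{proof}

Next we prescribe the derivative of the field at each scale. By John's ellipsoid theorem, there is a positive semidefinite matrix $M_x$ with range $T_x$ such that $M_x\BB\subset K(x)\subset\sqrt N\,M_x\BB$. For $r>0$, define the \emph{symmetric} matrix
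\[
S(x,r):=-\tfrac12\log(M_x^2+r^2\Id).
\]
In particular $S(0,r)=\ell(r)\Id$.

\begin{lemma}\label{lem:S}
For $x,y\in\Omega$ and $r,\rho>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{S1} $\|S(x,r)-S(y,\rho)\|\le C+\log(1+|x-y|/r)+|\log(r/\rho)|$.
\item\label{S2} If $r\le1/4$, then $0\preceq S(x,r)\preceq\ell(r)\Id$.
\item\label{S3} If $|u|\le r$, then $\ell(r)u-S(x,r)u\in K(x)$.
\item\label{S4} If $r\le\delta(x)$, then $\|\Pi_x(S(x,r)-S(x,\delta(x)))\|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{S1}: Comparing support functions in \eqref{e:K1} gives $|M_xu|\le\sqrt N|M_yu|+|x-y||u|$. Hence
\[
M_x^2+r^2\Id\preceq2N(1+|x-y|/r)^2(M_y^2+r^2\Id),
\]
and likewise with $x$ and $y$ exchanged. The logarithm is operator monotone, which settles the case $\rho=r$. Changing $r$ to $\rho$ moves each eigenvalue by at most $|\log(r/\rho)|$ and keeps the eigenvectors.

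\ref{S2}: As $K(0)=\{0\}$, we have $\|M_x\|\le|x|\le1/8$.

\ref{S3}: If $\sigma$ is an eigenvalue of $M_x$, the corresponding eigenvalue of $\ell(r)\Id-S(x,r)$ is $\frac12\log(1+\sigma^2/r^2)\in[0,\sigma/r]$. So the vector in question lies in $M_x\BB$.

\ref{S4}: By \eqref{e:K1}, the eigenvalues of $M_x$ on $T_x$ are at least $\delta(x)/C$.
\end{proof}

\begin{proposition}[The logarithmic field]\label{prop:field}
There is a continuous stratified field $\Xi$ on $\Omega$ such that
\begin{equation}\label{e:Xi}
\Xi(x)-\Xi(y)=S(x,r)(x-y)+O(r),\qquad\text{where } r=|x-y|>0.
\end{equation}
Moreover $\rot\Xi\le C$, and $\Xi(x)\in C\ell(\delta(x))K(x)$ for all $x$.
\end{proposition}

We will often use a more flexible form of \eqref{e:Xi}. Note that $\rho|\log(r/\rho)|=O(r)$ when $\rho=O(r)$. By Lemma~\ref{lem:S}\ref{S1}, if \eqref{e:Xi} holds on some set, then for $y,z$ in that set and any $x\in\Omega$, $r>0$,
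\begin{equation}\label{e:Xi2}
|y-x|+|z-x|=O(r)\quad\implies\quad\Xi(y)-\Xi(z)=S(x,r)(y-z)+O(r).
\end{equation}

\begin{proof}
\textbf{A reference field.} Let $\Gamma(x):=\{x,x',x'',\dots\}$, continued until it reaches $X^0$. It has at most $N+1$ points. Choose a field on $\Gamma(x)$ as in Lemma~\ref{lem:finite}, and call its value at $x$ simply $w(x)$.

Let $f$ be the difference of two stratified fields on $\Gamma(x)$ that satisfy \eqref{e:star}. It vanishes at the last point, and $|f(z)-f(z')|\le2C_*\delta(z)$ at the others. If $f(z')\in CK(z')$, then $f(z)\in T_z\cap C(K(z)+\delta(z)\BB)$ by \eqref{e:K1}, and so $f(z)\in CK(z)$ by \eqref{e:K2}. After at most $N$ such steps we get $f(x)\in CK(x)$.

In particular, the field that Lemma~\ref{lem:finite} provides on $\Gamma(x)\cup\Gamma(y)$ differs from $w(x)$ at $x$ by an element of $CK(x)$, and from $w(y)$ at $y$ by an element of $CK(y)$. With Lemma~\ref{lem:S}\ref{S3}, this gives
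\begin{equation}\label{e:w}
w(x)-w(y)-S(x,r)(x-y)\in C(K(x)+r\BB),\qquad r=|x-y|.
\end{equation}

We now construct $\Xi$ on $X^j$ by induction on $j$, maintaining \eqref{e:Xi} and
\begin{equation}\label{e:inv}
\Xi(x)-w(x)\in CK(x).
\end{equation}
On the finite set $X^0$ take $\Xi=0$. Suppose that $\Xi$ has been constructed on $F:=X^{j-1}$.

\textbf{The extension.} Take a Whitney partition of unity $(\phi_i)$ on $\R^N\setminus F$ \cite[Chapter~VI]{Stein}. Its supports have bounded overlap, and there are $r_i>0$ and $z_i\in F$ such that $|\nabla\phi_i|\le C/r_i$ and, on the support of $\phi_i$, the distances to $F$ and to $z_i$ are comparable to $r_i$. Put
\[
L_i(z):=\Xi(z_i)+S(z_i,r_i)(z-z_i),\qquad E:=\sum_i\phi_iL_i,
\]
and define $\Xi(x):=\Pi_xE(x)$ for $x\in X^j\setminus F$.

Fix such an $x$. Write $\delta:=\delta(x)$ and $L(z):=\Xi(x')+S(x,\delta)(z-x')$. Suppose that the support of $\phi_i$ meets the ball $x+\frac\delta2\BB$. By Lemma~\ref{lem:S}\ref{S1}, and \eqref{e:Xi2} on $F$, the affine map $L_i-L$ has linear part $O(1)$ and is $O(\delta)$ on this ball. Hence $E-L=\sum_i\phi_i(L_i-L)$ is $O(\delta)$ and has derivative $O(1)$ there. That is,
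\begin{align}
E(x)&=\Xi(x')+S(x,\delta)(x-x')+O(\delta),\label{e:E1}\\
E(x)-E(y)&=S(x,\delta)(x-y)+O(|x-y|)\qquad(|x-y|\le\delta/2).\label{e:E2}
\end{align}
Combining \eqref{e:E1} with \eqref{e:inv} at $x'$ and \eqref{e:w} for $x,x'$, we find $E(x)-w(x)\in C(K(x)+\delta\BB)$. Applying $\Pi_x$ and \eqref{e:K2} gives \eqref{e:inv} at $x$. Applying $\Pi_x^\perp$ gives
\begin{equation}\label{e:E3}
E(x)-\Xi(x)=\Pi_x^\perp E(x)=O(\delta).
\end{equation}

\textbf{Verification of \eqref{e:Xi}.} Up to a constant, \eqref{e:Xi} is symmetric in $x$ and $y$. So let $x\in X^j\setminus F$, $y\in X^j$, $r=|x-y|$ and $\delta=\delta(x)$.

Suppose first that $r\ge\delta/2$. By \eqref{e:E1}, \eqref{e:E3} and Lemma~\ref{lem:S}\ref{S1},
\[
\Xi(x)-\Xi(x')=S(x,r)(x-x')+O(r).
\]
If $y\notin F$, then $\delta(y)\le3r$, and in the same way $\Xi(y)-\Xi(y')=S(x,r)(y-y')+O(r)$. We obtain \eqref{e:Xi} by combining these with \eqref{e:Xi2} for the points $x',y'$ of $F$, or for $x',y$ if $y\in F$.

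Suppose next that $r<\delta/2$, so that $y\notin F$ and $\delta(y)\le2\delta$. Let $u:=\Xi(x)-\Xi(y)-S(x,r)(x-y)$. By \eqref{e:w} and \eqref{e:inv}, $u\in C(K(x)+r\BB)$, and so $\Pi_x^\perp u=O(r)$. The other component is
\[
\Pi_xu=\Pi_x\big(E(x)-E(y)-S(x,r)(x-y)\big)+\Pi_x\Pi_y^\perp E(y).
\]
The first term is $O(r)$ by \eqref{e:E2} and Lemma~\ref{lem:S}\ref{S4}. The second is $O(r)$ because $\|\Pi_x\Pi_y^\perp\|\le Cr/\delta$ by \eqref{e:K2}, while $\Pi_y^\perp E(y)=O(\delta)$ by \eqref{e:E3}. This completes the induction.

\textbf{The remaining properties.} By \eqref{e:Xi} and Lemma~\ref{lem:S}\ref{S2},
\begin{equation}\label{e:loglip}
|\Xi(x)-\Xi(y)|\le C\rho\ell(\rho)\qquad\text{whenever }|x-y|\le\rho\le1/4,
\end{equation}
so $\Xi$ is continuous. On a triangle of diameter $r$, \eqref{e:Xi2} shows that $\Xi$ is within $O(r)$ of an affine field with symmetric linear part. Such a field is a gradient, and hence $\rot\Xi\le C$.

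Finally, we show by induction on $j$ that $\Xi(x)\in C\ell(r)(K(x)+r\BB)$ for all $x\in X^j$ and $0<r\le1/4$. This is trivial on $X^0$. For $x\in X^j\setminus X^{j-1}$, let $\rho:=\max\{r,\delta(x)\}$. The claim for $x'$ and $\rho$, with \eqref{e:K1} and \eqref{e:loglip}, gives $\Xi(x)\in C\ell(\rho)(K(x)+\rho\BB)$. If $\rho=r$, we are done. If $\rho=\delta(x)$, then \eqref{e:K2} gives $\Xi(x)\in C\ell(\delta(x))K(x)\subset C\ell(r)K(x)$. The choice $r=\delta(x)$ also proves the last assertion of the proposition.
\end{proof}

\section{Two subanalytic sets}\label{s:main}

Let $A,B\subset\HH$ be closed and subanalytic, and let $\bar x\in A\cap B$. In the proofs we translate so that $\bar x=0$. We also intersect both sets with a closed ball about $0$, which does not affect steps taken near $0$. We identify $\HH$ with the hyperplane $\HH\times\{0\}$ of $\R^N:=\HH\times\R$. Constants may now depend on $A$, $B$ and $\bar x$.

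\subsubsection*{Comparing approaches}

The proofs in \cite{DHL} compare CRM with the Newton--Raphson method on a line, and those in \cite{ABBIS,BBS21} rest on Fej\'er monotonicity. Alternating projections can be analysed without transversality through \L ojasiewicz inequalities \cite{DIL,NR}, because the gap between the iterates decreases. For CRM the residual need not decrease, and the steps need not be summable (Example~\ref{ex:sharp}).

We work with the squares of the steps. The idea of bounding a displacement by their sum, by testing against fields tangent to the sets, comes from Kirchheim, Kopeck\'a and M\"uller \cite{KKM}, who treat projections onto linear subspaces. Lipschitz stratifications have been used by Lai and Song \cite{LS} to bound the diameter of subgradient sequences in terms of the step sizes. Here, a step of length $s$ lowers the integral of $\Xi$ by about $\frac12s^2\ell(D)$ or more. The field is not a gradient, but by Proposition~\ref{prop:slow} this costs only $O(s^2)$ per step in total. Near the intersection, the logarithm dominates.

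\subsection{Auxiliary results on a single step}

When the sets are nearly tangent, $v_1$ or $v_2$ can be very small, and separate estimates for $\nu$ and $\mu$ are too crude. We therefore stratify the graph of the multivalued function $y\mapsto a\pm b$.

Let $\mathcal N_A$ consist of the triples $(y,a,\nu)\in\HH\times\R\times\HH$ with $|y|,|a|\le1/24$ such that either $(a,\nu)=(0,0)$, or else $|\nu|=1$ and the point $p:=y-a\nu$ belongs to $\mathbb P_A(p+t\nu)$ for some real $t\ne0$. This set is bounded, subanalytic, and invariant under $(a,\nu)\mapsto(-a,-\nu)$. Along any $C^1$ curve in $\mathcal N_A$, defined on an open interval,
\begin{equation}\label{e:contact}
\dot a=\ip\nu{\dot y}.
\end{equation}
Indeed, $|\nu|$ is constant on the curve, and the case $\nu=0$ is trivial. If $|\nu|=1$, then $\ip\nu{\dot\nu}=0$, and $\ip\nu{\dot p}=0$ by the first-order condition for a nearest point. Differentiating $y=p+a\nu$ gives \eqref{e:contact}. Define $\mathcal N_B$ in the same way, and let
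\[
\mathcal J:=\{(y,a+b,\nu+\mu)\;|\;(y,a,\nu)\in\mathcal N_A,\ (y,b,\mu)\in\mathcal N_B\}.
\]

\begin{lemma}\label{lem:jets}
The stratification of $\Omega$ can be chosen so that every $(y,g,v)\in\mathcal J$ satisfies
\[
|\ip uv|\le3|g|\quad\text{for all }u\in K(y),\qquad\text{and}\qquad\ip{\Xi(y)}v=g\,\ell(|g|)+O(|g|).
\]
\end{lemma}
\begin{proof}
Let $W$ be the set of tuples $(y,a,\nu,b,\mu)$ in the definition of $\mathcal J$, and let $\pi$ send such a tuple to $(y,a+b)\in\Omega$. After a linear change of variables, $\pi$ is the projection onto the first $N$ coordinates. A $C^1$ cell decomposition then splits $W$ into finitely many subanalytic manifolds $W_i$, each of which $\pi$ maps submersively onto a manifold $\pi(W_i)$. Every tangent vector to $\pi(W_i)$ at $(y,a+b)$ thus comes from a curve in $W_i$ through the given tuple. By \eqref{e:contact}, it is orthogonal to $(\nu+\mu,-1)$.

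Apply Theorem~\ref{thm:lip} to the sets $\pi(W_i)$ and $\HH\cap\Omega$. Let $(y,g,v)\in\mathcal J$, and put $\hat y:=(y,g)$ and $\hat v:=(v,-1)$. Then $T_y\subset\HH$, $T_{\hat y}\perp\hat v$ and $|\hat v|\le3$. By \eqref{e:K1}, $K(y)\subset T_{\hat y}+|g|\BB$. By \eqref{e:Xi} and Lemma~\ref{lem:S}\ref{S3}, both applied at $\hat y$,
\[
\Xi(y)\in T_{\hat y}+\ell(|g|)(y-\hat y)+C|g|\BB .
\]
Take inner products with $\hat v$, noting that $\ip{y-\hat y}{\hat v}=g$.
\end{proof}

We use this stratification from now on.

\begin{lemma}[One step]\label{lem:step}
There is $\epsilon_0>0$ such that, for $x\in\HH\setminus(A\cap B)$ with $|x|\le\epsilon_0$ and for any choice of nearest points, $x_+$ exists and lies in $\Omega$. With $s:=|x_+-x|$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{st1} $D(x)/4\le s\le C|x|$.
\item\label{st2} $|\ip u{x_+-x}|\le11s^2$ for all $z\in[x,x_+]$ and $u\in K(z)$.
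\item\label{st3} $\int_{[x,x_+]}\Xi\le-\frac12s^2\big(\ell(D(x))-C\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the notation of Section~\ref{s:circ}. We have $|y|\le3|x|$ and $|g_i|\le a+b\le3D(x)\le6|x|$. For small $\epsilon_0$, the triples $(y,g_i,v_i)$, $(y,a,\nu)$ and $(p,0,\nu)$ therefore belong to $\mathcal J$. If $g_i\ne0$, then $\ell(|g_i|)$ is large, and Lemma~\ref{lem:jets} forces $v_i\neq0$. So Lemma~\ref{lem:split} applies, and $x_+$ exists. For $u\in K(y)$ and $g_i\ne0$, Lemma~\ref{lem:jets} also gives
\begin{equation}\label{e:hi}
|\ip u{h_i}|\le3|h_i|^2,\qquad\ip{\Xi(y)}{h_i}\ge|h_i|^2\big(\ell(D(x))-C\big).
\end{equation}
These inequalities are trivial when $g_i=0$.

\ref{st1}: The lower bound is in Lemma~\ref{lem:split}. By \eqref{e:loglip}, $|\Xi(y)|\le C|x|\ell(|x|)$. As $D(x)\le2|x|$, \eqref{e:hi} yields $|h_i|\le C|x|$ for small $\epsilon_0$. In particular $x_+\in\Omega$.

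\ref{st2}: We have $x-x_+=h_1+h_2-2a\nu$. For $u\in K(y)$, it follows that $|\ip u{x_+-x}|\le3s^2+6a^2\le9s^2$. Now use $K(z)\subset K(y)+2s\BB$.

\ref{st3}: The triangle with vertices $x,y,x_+$ has diameter at most $2s$. Since $\rot\Xi\le C$, we may integrate along $[x,y]$ and then $[y,x_+]$, at a cost of $O(s^2)$. By Lemma~\ref{lem:jets}, $\ip{\Xi(p)}\nu=0$. If $a>0$, \eqref{e:Xi2} therefore gives
\[
\int_{[x,y]}\Xi=\int_{-a}^a\big(t\ip{S(p,a)\nu}\nu+O(a)\big)\,dt=O(a^2).
\]
With $h=h_1+h_2$, we obtain from \eqref{e:Xi2}, \eqref{e:hi} and Lemma~\ref{lem:S}\ref{S2} that
\begin{align*}
\int_{[y,x_+]}\Xi&=-\ip{\Xi(y)}h+\tfrac12\ip{S(y,s)h}h+O(s^2)\\
&\le-s^2\big(\ell(D(x))-\tfrac12\ell(s)-C\big).
\end{align*}
Finally, $\ell(s)\le\ell(D(x))+\log4$ by \ref{st1}.
\end{proof}

\subsection{Convergence of CRM}

For a CRM sequence $(x_k)$, write $s_k:=|x_{k+1}-x_k|$. Steps of length zero occur only in $A\cap B$, and are omitted from all sums. For $z\in\Omega$, define
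\[
V_z(x):=\ip{S(z,|x-z|)(x-z)}{x-z},\qquad V_z(z):=0.
\]
Then $0\le V_z(x)\le|x-z|^2\ell(|x-z|)$, and $V_0(x)=|x|^2\ell(|x|)$.

\begin{lemma}[An energy inequality]\label{lem:energy}
Let $x_0,\dots,x_n$ be CRM iterates with $|x_k|\le\epsilon_0$ for $k<n$, and let $\omega:=\sum_{k<n}s_k^2$. Then
\begin{equation}\label{e:diam}
|x_n-x_0|^2\le C\omega,
\end{equation}
and there is a constant $C_2\ge1$ such that, for every $z\in\Omega$,
\begin{equation}\label{e:energy}
V_z(x_n)+\sum_{k<n}s_k^2\,\ell(D(x_k))\le V_z(x_0)+C_2\,\ell(\delta(z))\big(|x_0-z|^2+\omega\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma$ traverse each segment $[x_k,x_{k+1}]$ at constant speed in time $11s_k^2$. By Lemma~\ref{lem:step}\ref{st2} it is slow, so Proposition~\ref{prop:slow} gives \eqref{e:diam}.

Put $\Lambda:=\ell(\delta(z))>1$. By Proposition~\ref{prop:field}, there is a $C\Lambda$-Lipschitz stratified field $\xi$ with $\xi(z)=\Xi(z)$. The field $F:=\Xi-\xi$ has $\rot F\le C\Lambda$, and slowness gives $|\int_\gamma\xi|\le C\Lambda\omega$. By Proposition~\ref{prop:slow} and Lemma~\ref{lem:step}\ref{st3},
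\[
\int_{[x_0,x_n]}F\le\int_\gamma F+C\Lambda\omega\le-\frac12\sum_{k<n}s_k^2\,\ell(D(x_k))+C\Lambda\omega .
\]
On the other hand, $F(z)=0$, so \eqref{e:Xi2} gives $\int_{[z,x]}F=\frac12V_z(x)+O(\Lambda|x-z|^2)$. By \eqref{e:diam}, the triangle with vertices $z,x_0,x_n$ has squared diameter $O(|x_0-z|^2+\omega)$. Hence
\[
\int_{[x_0,x_n]}F=\tfrac12V_z(x_n)-\tfrac12V_z(x_0)+O\big(\Lambda(|x_0-z|^2+\omega)\big).
\]
Comparing the two displays proves \eqref{e:energy}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A,B\subset\HH$ be closed and subanalytic, and let $\bar x\in A\cap B$. There are $\epsilon,C>0$ and $\theta\in\left]0,1\right[$ such that the following hold for every $x_0\in\HH$ with $0<|x_0-\bar x|\le\epsilon$, and for every choice of nearest points.
\begin{enumerate}[label=(\Roman*)]
\item\label{m1} All of the CRM iterates $x_n$ exist, and they converge to a point $x_\infty\in A\cap B$.
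\item\label{m2} For every $n$,
\[
|x_n-\bar x|^2+\sum_{k<n}|x_{k+1}-x_k|^2\le\Big(1+\frac C{\log(1/|x_0-\bar x|)}\Big)|x_0-\bar x|^2.
\]
\item\label{m3} For every $n\ge1$,
\[
|x_n-x_\infty|\le CD(x_n)^\theta\qquad\text{and}\qquad|x_n-x_\infty|\le Cn^{-\theta/(2-2\theta)}.
\]
\item\label{m4} Suppose that $D(x)\ge c|x-\bar x|^m$ near $\bar x$, for some $c>0$ and $m\ge1$. Then, for small enough $\epsilon$, we have $x_\infty=\bar x$. The convergence is R-linear if $m=1$, and $|x_n-\bar x|=O(n^{-1/(2m-2)})$ if $m>1$.
\end{enumerate}
\end{theorem}

By the \L ojasiewicz inequality, the hypothesis of \ref{m4} holds for some $m$ at every isolated point of $A\cap B$.

\begin{proof}
\ref{m2}: Let $r:=|x_0|$, and suppose that $x_0,\dots,x_{n-1}$ exist and have norm at most $2r\le\epsilon_0$. By Lemma~\ref{lem:step}, $x_n$ exists and $|x_n|\le Cr$. Also $D(x_k)\le4r$ for $k<n$. Thus $V_0(x_n)\ge|x_n|^2(\ell(r)-C)$ and $\ell(D(x_k))\ge\ell(r)-C$. With $z=0$, \eqref{e:energy} becomes
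\[
(\ell(r)-C)\Big(|x_n|^2+\sum_{k<n}s_k^2\Big)\le(\ell(r)+C)\,r^2 .
\]
For small $\epsilon$, this is \ref{m2} with a factor of at most $2$. In particular $|x_n|\le2r$, so by induction all iterates exist and satisfy \ref{m2}. After halving $\epsilon$, we may also apply \ref{m2} to every tail of the sequence.

\ref{m1}: Put $\omega_n:=\sum_{k\ge n}s_k^2$, which is finite by \ref{m2}. By \eqref{e:diam}, the sequence is Cauchy, and its limit satisfies
\begin{equation}\label{e:tail}
|x_n-x_\infty|^2\le C\omega_n .
\end{equation}
Since $D(x_n)\le4s_n\to0$, the limit lies in $A\cap B$.

\ref{m3}: Let $\kappa:=4C_2$ and $\theta:=\kappa^{-N}$. We claim that
\begin{equation}\label{e:holder}
\omega_n\le CD(x_n)^{2\theta}.
\end{equation}
We may assume $D(x_n)>0$. We first choose a centre $z$ for \eqref{e:energy}. Start with $z_0:=x_n$ and $\rho_0:=D(x_n)$. Stop if $\rho_i\le\delta(z_i)^\kappa$, and otherwise put
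\[
z_{i+1}:=z_i',\qquad\rho_{i+1}:=2\rho_i^{1/\kappa}.
\]
By induction, $\rho_i\le4\rho_0^{\kappa^{-i}}$. For small $\epsilon$ we therefore have $\rho_i\le4^{-\kappa}$ for all $i\le N$. So the process stops within $N$ steps, at the latest on reaching $X^0$. It preserves the inequality $|x_n-z_i|\le\rho_i$, because $|z_{i+1}-z_i|=\delta(z_i)<\rho_i^{1/\kappa}$. The final pair $(z,\rho)$ thus satisfies
\[
|x_n-z|\le\rho,\qquad D(x_n)\le\rho\le4D(x_n)^\theta,\qquad C_2\,\ell(\delta(z))\le\tfrac14\ell(\rho).
\]
For $l>n$, applying \eqref{e:energy} to $x_n,\dots,x_l$ gives
\begin{equation}\label{e:boot}
\sum_{n\le k<l}s_k^2\big(\ell(D(x_k))-\tfrac14\ell(\rho)\big)\le\tfrac54\rho^2\ell(\rho).
\end{equation}
Suppose that $\sum_{n\le k<l-1}s_k^2\le5\rho^2$, as is the case for $l=n+1$. For $n\le k<l$, \eqref{e:diam} then gives $|x_k-x_n|\le C\rho$, and so $D(x_k)\le C\rho$. For small $\epsilon$, this implies $\ell(D(x_k))\ge\frac12\ell(\rho)$, and \eqref{e:boot} yields $\sum_{n\le k<l}s_k^2\le5\rho^2$. By induction $\omega_n\le5\rho^2$, which proves \eqref{e:holder}.

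The first estimate of \ref{m3} follows from \eqref{e:tail} and \eqref{e:holder}. For the second, note that $D(x_n)^2\le16s_n^2=16(\omega_n-\omega_{n+1})$. Hence, for some $c_1>0$,
\begin{equation}\label{e:rec}
\omega_{n+1}\le\omega_n-c_1\omega_n^{1/\theta}.
\end{equation}
As long as $\omega_{n+1}>0$, convexity of $t\mapsto t^{1-1/\theta}$ gives $\omega_{n+1}^{1-1/\theta}\ge\omega_n^{1-1/\theta}+c_1(1/\theta-1)$. Thus $\omega_n\le Cn^{-\theta/(1-\theta)}$, and we conclude with \eqref{e:tail}.

\ref{m4}: The point $0$ is isolated in $A\cap B$, so $x_\infty=0$ for small $\epsilon$. By \ref{m2} for the tail, $\omega_n\le2|x_n|^2\le2(D(x_n)/c)^{2/m}$. So \eqref{e:holder} and \eqref{e:rec} hold with $1/m$ in place of $\theta$. If $m=1$, then $\omega_n$ decays geometrically. If $m>1$, then $\omega_n=O(n^{-1/(m-1)})$. In both cases \eqref{e:tail} gives the result.
\end{proof}

\begin{remark}[The operator $C_T$]
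The operator $C_T$ of \cite{DHL} takes a DR step when the three points are colinear. By Theorem~\ref{thm:main}, they are never distinct and colinear near $\bar x$. There, $C_T$ differs from CRM only if $R_BR_Ax=x\ne R_Ax$. In that event $P_Ax\in A\cap B$; CRM moves to this solution, while $C_T$ stays at $x$.
\end{remark}

\section{Rate guarantees and examples}\label{s:rates}

The linear and superlinear rates of \cite{DHL} extend to noncolinear steps for arbitrary subanalytic sets in the plane.

\begin{theorem}\label{thm:plane}
Let $A,B\subset\R^2$ be closed and subanalytic, and let $\bar x\in A\cap B$.
\begin{enumerate}[label=(\roman*)]
\item\label{p1} There is $\lambda<1$ such that $|x_+-\bar x|\le\lambda|x-\bar x|$ for every noncolinear step from a point $x$ near $\bar x$.
\item\label{p2} If $D(x)\ge c|x-\bar x|$ near $\bar x$ for some $c>0$, then these steps satisfy $|x_+-\bar x|\le C|x-\bar x|^{1+\beta}$ for some $\beta>0$.
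\end{enumerate}
\end{theorem}
\begin{proof}
Take $\bar x=0$. Let $\Phi(t)$ be the supremum of $|x_+|/t$ over noncolinear steps with $|x|=t$, or $0$ if there are none. This function is definable, and it is bounded near $0$ by Lemma~\ref{lem:step}. It therefore has a limit $\lambda_0$ as $t\downarrow0$, and $\Phi(t)=\lambda_0+O(t^\beta)$ for some $\beta>0$. We must show that $\lambda_0<1$, and that $\lambda_0=0$ in case \ref{p2}.

Suppose that $\lambda_0>0$. Definable choice gives a curve $t\mapsto(x,p,q)$ of noncolinear steps with $|x|=t$ and $|x_+|/t\to\lambda_0$. As $p$ and $y$ are $O(t)$, their Puiseux expansions give $p=t\dot p+o(t)$ and $y=t\dot y+o(t)$. Since $\ip\nu{\dot p}=0$,
\[
|y|^2-|x|^2=4a\ip p\nu=o(t^2).
\]
The vectors $e_i:=v_i/|v_i|$ form an orthonormal basis of $\R^2$, and $\sigma_i:=g_i/|v_i|=O(t)$. If $g_i\not\equiv0$, let $\alpha_i\ge1$ be its leading exponent, so that $t\dot g_i/g_i\to\alpha_i$. If $g_i\equiv0$, let $\alpha_i:=1$. By \eqref{e:contact}, $\dot g_i=\ip{v_i}{\dot y}$. In either case it follows that $\ip y{e_i}=\alpha_i\sigma_i+o(t)$, and so
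\begin{equation}\label{e:plane}
\ip{x_+}{e_i}=\ip y{e_i}-\sigma_i=(1-1/\alpha_i)\ip y{e_i}+o(t).
\end{equation}
Hence $\lambda_0\le\max_i(1-1/\alpha_i)<1$, which proves \ref{p1}.

In case \ref{p2}, \eqref{e:ab} gives $g_1\ge ct/3$, so $\alpha_1=1$. Suppose that $\alpha_2>1$, so that $g_2=o(t)$. We show that $\ip y{e_2}=o(t)$. This is clear if $|v_2|$ has a positive limit, for then $\sigma_2=o(t)$. If $v_2\to0$, then $q-p=g_2\nu+bv_2=o(t)$, and therefore $c|p|\le D(p)\le|p-q|=o(t)$. Consequently $\ip y{e_2}=\ip p{e_2}+a|v_2|/2=o(t)$. In every case \eqref{e:plane} gives $x_+=o(t)$, contradicting $\lambda_0>0$.
\end{proof}

\begin{remark}[Exact rates when $B$ is a line]
Let $B=\R e$ with $|e|=1$, in any dimension, and let a nonterminating CRM sequence in $B$ converge to $0$. Put $d(t):=d_A(te)$. On each side of $0$ where $d$ is not locally zero, it has a Puiseux expansion with leading exponent $\alpha\ge1$. There $d(t)d'(t)=\ip{te-p}e$ for every $p\in\mathbb P_A(te)$, so \eqref{e:affine} reads
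\[
t_+=t-d(t)/d'(t)=(1-1/\alpha)\,t+O(|t|^{1+\beta})
\]
for some $\beta>0$. Close to $0$, a side with $\alpha>1$ is never left. The sequence therefore converges either with Q-order greater than one, or Q-linearly with ratio exactly $1-1/\alpha$. For radial convex epigraphs, this ratio was found in \cite{ABBIS}.
\end{remark}

Once convergence is known, the usual argument for Newton's method gives quadratic rates in any dimension, without the symmetry used for spheres in \cite{DHL}.

\begin{proposition}\label{prop:quadratic}
Let a nonterminating CRM sequence converge to $x_\infty$, near which $A$ is a $C^2$ hypersurface. The convergence is Q-quadratic in either of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $B$ is a $C^2$ hypersurface near $x_\infty$, transversal to $A$, and all but finitely many steps are noncolinear.
\item $B$ is an affine subspace transversal to $A$ at $x_\infty$, and $x_0\in B$.
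\end{enumerate}
\end{proposition}
\begin{proof}
Let $n$ be large. By Lemma~\ref{lem:split}, $x_{n+1}$ lies in the tangent hyperplane to $A$ at $p$, within $s_n$ of $p$. So $d_A(x_{n+1})=O(s_n^2)$. The same argument applies to $B$ in case (i), while $x_{n+1}\in B$ in case (ii). Transversality gives $s_n=O(D(x_n))$: in case (i) because $|v_1|$ and $|v_2|$ are bounded below, and in case (ii) by \eqref{e:affine}. Thus $s_{n+1}=O(s_n^2)$. It follows that $|x_n-x_\infty|/s_n\to1$, and the claim follows.
\end{proof}

The first example shows that the linear rate at tangencies in \cite{DHL} does not survive in $\R^3$, and that Theorem~\ref{thm:main}\ref{m4} is optimal for every integer $m\ge2$.

\begin{example}[A curve and a plane]\label{ex:sharp}
Let $A=\{(t,0,t^m)\;|\;t\in\R\}$ and $B=\R^2\times\{0\}$. If $p=(t,0,t^m)$ is nearest to $x$, then $|t|^m=d_B(p)\le D(x)$. Hence $D(x)\ge c|x|^m$ near $0$.

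For $x=(u,v,0)$ with $u>0$, the nearest point is unique and is given by $u=t+mt^{2m-1}$. Put $\tau:=t^{2m-2}$ and $\beta:=|v|/t^m$. Formula \eqref{e:affine} becomes
\[
x_+=(t,0,0)-\frac{(mt^{2m-1},v,0)}{\beta^2+m^2\tau}.
\]
Uniformly for $\beta\in[1/4,4]$, we obtain $t_+=t\big(1-m(1+\beta^{-2})\tau+O(\tau^2)\big)$, and then
\begin{align*}
\tau_+&=\tau-2m(m-1)(1+\beta^{-2})\tau^2+O(\tau^3),\\
\log\beta_+&=-\log\beta+m^2\tau+O(\tau^2).
\end{align*}
So $\zeta:=\log\beta-m^2\tau/2$ satisfies $\zeta_+=-\zeta+O(\tau^2)$, where $\tau^2\le\tau-\tau_+$ for small $\tau$.

Start with $2<\beta_0<3$ and $\tau_0$ small. The errors telescope, and induction gives $\log\beta_n=(-1)^n\log\beta_0+O(\tau_0)$. In particular $\beta_n\in[1/4,4]$ for all $n$. Thus $1/\tau_{n+1}-1/\tau_n$ lies between two positive constants, and $|x_n|$ is comparable to $n^{-1/(2m-2)}$. Moreover $s_n\ge d_A(x_n)\ge t_n^m$, so $\sum_ns_n=\infty$. The residual $D(x_n)=t_n^m(1+\beta_n^2+m^2\tau_n)^{1/2}$ increases at every second step.
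\end{example}

\begin{example}[Colinear steps in the plane]
Let $A=\R\times\{0\}$ and $B=\{(t,\pm t^2)\;|\;t\in\R\}$. CRM sends $(t,0)$ to $(u,\pm u^2)$, where $t=u+2u^3$. The reflection of this point in $A$ lies in $B$, so the next iterate is $(u,0)$. The convergence is of order $n^{-1/2}$. The restriction to noncolinear steps in Theorem~\ref{thm:plane}\ref{p1} is therefore needed.
\end{example}

\begin{example}[Smoothness is not enough]
Let $\phi\ge0$ be a $C^\infty$ function that is positive exactly on $\left]5/8,3/2\right[$, with $\phi(u)=|u-1|+1/10$ for $1/20\le|u-1|\le1/5$. The function
\[
f(t):=\sum_{k\ge1}e^{-k^2}\phi(2^k|t|)
\]
is $C^\infty$ and has an isolated root at $0$. Let $A$ be its graph, $B$ the horizontal axis, and $x_k^\pm:=(2^{-k}(1\pm1/10),0)$. We have $d_A(x_k^\pm)\le e^{-k^2}$. For large $k$, the point of $A$ nearest to $x_k^\pm$ therefore lies inside the straight piece of $A$ above $x_k^\pm$. The line containing this piece meets $B$ at $x_k^\mp$. By Lemma~\ref{lem:split} and \eqref{e:affine}, CRM exchanges $x_k^+$ and $x_k^-$. So there are infeasible $2$-cycles arbitrarily close to $0$.
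\end{example}

\section{Conclusion}\label{s:conclusion}

For closed subanalytic sets, CRM converges locally with no affine constraint, no special starting point, no fallback step and no constraint qualification. The geometry of the intersection affects the rate and the size of the neighbourhood. The feature of the circumcenter that makes this possible is the orthogonality in Lemma~\ref{lem:split}, which lets us estimate the two parts of a step separately however flat the triangle becomes.

We have not obtained effective values of $\epsilon$ and $\theta$ in Theorem~\ref{thm:main}. For semialgebraic sets, one would like to bound $\theta$ in terms of the dimension and the degrees. We also do not know whether convergence holds in o-minimal structures that contain the exponential function, where Lipschitz stratifications need not exist.

\end{document}
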